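**Abstract**

Claude

*Autonomous unpublished manuscript*

The even iterates of the Generalized Conjugate Gradient Method are best approximations to the solution, though not from the Krylov subspace that defines them [4]. We prove a converse. Apply the Galerkin method with a symmetric positive definite preconditioner to a real system with positive definite symmetric part. Suppose that, for one $m\ge2$ and every initial guess, the $m$th iterate is the best approximation, in a fixed inner-product norm, from *some* affine subspace containing the initial guess. If the minimal polynomial of the preconditioned matrix has degree at least $5m+2$, then the method is the Conjugate Gradient Method or the Generalized Conjugate Gradient Method. We also determine all orthogonal error methods with this property when the preconditioned matrix is nonderogatory and has even order greater than $5m$.

# A Converse to the Best Approximation Property of the Generalized Conjugate Gradient Method

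## 1. Introduction

An orthogonal error method [6] for a real nonsingular system $Ax=b$ of order $n$ is specified by a real nonsingular preconditioner $P$ and a real matrix $B$ whose symmetric part $M=(B+B^t)/2$ is positive definite. Let $C=P^{-1}A$ and $e^{(m)}\equiv x^{(m)}-x$. The iterate $x^{(m)}$ is the unique vector in

$$x^{(0)}+\text{Span}\{Ce^{(0)},C^2e^{(0)},\ldots,C^me^{(0)}\}\equiv x^{(0)}+S_m$$

such that

$$(Be^{(m)},z)=0\qquad\text{for all }z\in S_m. \tag{1.1}$$

If $B$ is symmetric, then $x^{(m)}$ minimizes the $M$-norm of the error over $x^{(0)}+S_m$.

The *Galerkin method* has $B=A$ and $P$ symmetric positive definite. It is the Conjugate Gradient Method when $A$ is symmetric, and the Generalized Conjugate Gradient Method of Concus and Golub [3] and Widlund [10] when $P$ is a multiple of $M$. Eisenstat [4] proved that, for $P=M$ and $m$ even, $x^{(m)}$ minimizes the $M$-norm of the error over $x^{(0)}+(2I-C)S_m$. So a method with nonsymmetric $B$ can be optimal over a subspace that does not appear in its definition. Which other methods are optimal in this way?

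Call a method *optimal at step $m$*, with respect to a symmetric positive definite matrix $H$, if for every $x^{(0)}$ the iterate $x^{(m)}$ is the best approximation to $x$ in the $H$-norm from some affine subspace containing $x^{(0)}$. The subspace may have any dimension and may depend on $x^{(0)}$ in any way. The matrix $H$ may depend on $m$, but not on $x^{(0)}$. If any subspace serves, then so does the line through $x^{(0)}$ and $x^{(m)}$. Optimality therefore means that

$$(He^{(m)},\,e^{(0)}-e^{(m)})=0\qquad\text{for all }e^{(0)}. \tag{1.2}$$

The left side is rational in $e^{(0)}$, so if (1.2) fails, it fails for almost every initial guess.

In this paper, we take any single $m\ge2$ and show that the two methods named above are the only optimal Galerkin methods, provided that the minimal polynomial of $C$ has degree at least $5m+2$ (Theorem 5.1). We derive this from a list of all optimal orthogonal error methods with $C$ nonderogatory of even order $n>5m$ (Theorem 4.2). Nothing is assumed about the length of any recurrence.

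Notation: $(y,z)=y^tz$, without conjugation even for complex vectors, and $(y,z)_M=(My,z)$. The terms $M$-skew and $M$-normal refer to $(\cdot,\cdot)_M$. A statement holds for *generic* $y$ if it holds outside the zero set of a nonzero polynomial.

## 2. Three Families of Optimal Methods

In this section, we give sufficient conditions for optimality.

**Theorem 2.1:** The method is optimal at step $m$ with respect to $M$ in each of the following cases:

(a) $B=B^t\varphi(C)$ for a real polynomial $\varphi$ of degree at most $m$ with $\varphi(0)=1$;

(b) $C=aI+K$ and $B^t=M(aI-K)(\tau C-I)K^{-1}$, where $\tau=0$ if $m$ is odd;

(c) $m$ is even, $C^{-1}=aI+K$, and $B^t=M(C^{-1}-\tau I)K^{-1}$.

Here $a$ and $\tau$ are real, and $K$ is nonsingular and $M$-skew.

**Proof:**

(a) Let $f=(1+\varphi)/2$. Then $M=B^tf(C)$ and $f(C)e^{(0)}-e^{(m)}\in S_m$, so that

$$(Me^{(m)},e^{(0)})=(Be^{(m)},f(C)e^{(0)})=(Be^{(m)},e^{(m)})=(Me^{(m)},e^{(m)}).$$

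In the other cases we use the fact that $(K^iw,K^jw)_M=0$ when $i+j$ is odd.

(b) Let $k=\lfloor m/2\rfloor$ and

$$E=\text{Span}\{(a^2I-K^2)K^{2j}e^{(0)}\mid 0\le j<k\}\subset S_m ,$$

and let $y$ be the vector of least $M$-norm in $e^{(0)}+E$. Any $z\in S_m$ has the form $Cq(K)e^{(0)}$ with $\deg q<m$, and

$$M^{-1}B^tz=(a^2I-K^2)K^{-1}(\tau C-I)q(K)e^{(0)}.$$

Since $(\tau C-I)q(K)$ has degree at most $2k$ in $K$, this is a vector in $E$ plus a combination of vectors $K^je^{(0)}$ with $j$ odd. Both parts are $M$-orthogonal to $y$. Hence $y=e^{(m)}$, and (1.2) holds because $e^{(0)}-y\in E$.

(c) Let $w=C^me^{(0)}$. Then $S_m=\text{Span}\{K^jw\mid0\le j<m\}$ and $e^{(0)}\in K^mw+S_m$. Let $y$ be the vector of least $M$-norm in $K^mw+\text{Span}\{K^{2j}w\mid0\le j<m/2\}$. It is $M$-orthogonal to $K^jw$ for $-1\le j<m$, and so to both $M^{-1}B^tS_m$ and $S_m$. Hence $y=e^{(m)}$ and (1.2) holds. □

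In case (b) with $m$ even, $x^{(m)}$ does not depend on $\tau$. If $a\neq0$, the choice $\tau=1/a$ gives $B=MC/a$, so $x^{(m)}$ is the Generalized Conjugate Gradient iterate. The parity argument is essentially that of [4] and of Hageman, Luk, and Young [7]. In case (c), $x^{(m)}$ is the best approximation from $x^{(0)}+S_m$.

Case (a) includes every symmetric $B$, but it includes more. For example, let $R$ be orthogonal and $2\le j\le m$, with $I-R$ and $I+R^j$ nonsingular. Then (a) holds for $C=I-R$, $B^t=2(I+R^j)^{-1}$, and $\varphi(\lambda)=(1-\lambda)^j$.

## 3. A Backward Characterization

In this section, we construct initial errors that lead to a prescribed $e^{(m)}$ and use them to identify the norm $H$. We assume throughout that $C$ is nonderogatory, $m\ge2$, and $n\ge m+3$.

Let $T=C^{-1}$, let $\psi$ be its characteristic polynomial, and set

$$\Phi_y(t)=(By,\ \text{adj}(tI-T)\,y)=\psi(t)\,(By,(tI-T)^{-1}y).$$

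This is a quadratic form in $y$ and a polynomial in $t$ with leading term $(My,y)t^{n-1}$.

For a polynomial $u$, let $L(u)$ be the sum of the residues of $u/\psi$. It depends only on $u$ modulo $\psi$, and $L(t^j)=0$ for $j<n-1$ while $L(t^{n-1})=1$. It follows that

$$L(Du)=0\ \text{ whenever }\deg u\le j\quad\Longleftrightarrow\quad \deg(D\bmod\psi)\le n-2-j. \tag{3.1}$$

By Cauchy's formula,

$$(By,u(T)y)=L(u\Phi_y). \tag{3.2}$$

If $\theta$ is an eigenvalue of $T$ with eigenvector $u_\theta$, then $\text{adj}(\theta I-T)$ has rank one. Thus

$$\Phi_y(\theta)=\beta_\theta(y)\,\ell_\theta(y),\qquad \beta_\theta(y)\equiv(By,u_\theta), \tag{3.3}$$

where the nonzero linear form $\ell_\theta$ is a left eigenvector. Let $\Omega$ be the set of complex $y$ for which $(My,y)$ and all the products (3.3) are nonzero.

**Lemma 3.1:** Let $y\in\Omega$ be real, and let $\pi$ be a real monic divisor of $\Phi_y$ of degree $m$. If $e^{(0)}=T^m\pi(T)^{-1}y$, then $e^{(m)}=y$. Consequently, optimality at step $m$ implies

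$$(Hy,\,T^m\pi(T)^{-1}y)=(Hy,y). \tag{3.4}$$

**Proof:**

Let $w=\pi(T)^{-1}y$. The vectors $T^jw$ with $0\le j<m$ span $S_m$, and $y-e^{(0)}=(\pi(T)-T^m)w\in S_m$. By (3.2), $(By,T^jw)=L(t^j\Phi_y/\pi)$, which vanishes since the argument has degree at most $n-2$. □

The use of zeros of a diagonal entry of the resolvent is familiar from inverse problems for Jacobi matrices. We next extend (3.4) to complex $y$.

**Lemma 3.2:** For any $n\ge3$, one of the following holds:

(i) $\Phi$ is irreducible in $\mathbb C[y,t]$;

(ii) $n$ is even and $\Phi=(t-\tau)\Phi^\circ$, where $\Phi^\circ$ is irreducible and $\tau$ is real and not an eigenvalue of $T$.

**Proof:**

Every factor of $\Phi$ is homogeneous in $y$, and the leading coefficient $(My,y)$ is irreducible because its rank is at least 3. Hence $\Phi$ is an irreducible polynomial times a polynomial in $t$ alone.

Let $\tau$ be a zero of the latter. By (3.3), it is not an eigenvalue. With $X=(\tau I-T)^{-1}$ we have $(By,Xy)=0$ for all $y$. Putting $y=X^{-1}v$ gives $(BTv,v)=\tau(Mv,v)$, so $\tau$ is real and unique. The form $(By,Xz)$ is skew-symmetric and nondegenerate, so $n$ is even. Finally, the derivative of $(By,(tI-T)^{-1}y)$ at $\tau$ is $-(By,X^2y)=(BXy,Xy)\not\equiv0$, so the zero is simple. □

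In case (ii) we call $\tau$ a *fixed zero*. In case (i) we put $\Phi^\circ=\Phi$. In either case, $\Phi_y$ has simple zeros for generic $y$.

**Lemma 3.3:** Suppose that $m$ or $n$ is even and the method is optimal at step $m$. For every $y\in\Omega$ and every zero $t_1$ of $\Phi_y^\circ$, some monic divisor $\pi$ of $\Phi_y$ of degree $m$ satisfies both $\pi(t_1)=0$ and (3.4).

**Proof:**

The tuples $(y,t_1,\ldots,t_{n-1})$ with $y\in\Omega$ and $\Phi_y=(My,y)\prod(t-t_i)$ form a variety that is finite over $\Omega$. Consider the Zariski closed subset where $\Phi^\circ_y(t_1)=0$ and (3.4) holds for $\pi=\prod_{i\le m}(t-t_i)$. By finiteness, its projection to

$$Y=\{(y,t_1)\mid y\in\Omega,\ \Phi_y^\circ(t_1)=0\}$$

is closed.

For real $y\in\Omega$, the parity assumption provides a real divisor of $\Phi_y$ of degree $m$. Since $m\ge2$, this divisor shares a zero with $\Phi_y^\circ$. By Lemma 3.1, the projection contains a point over every real $y\in\Omega$, so it has dimension $n$. Since $Y$ is irreducible of dimension $n$, the projection is all of $Y$. □

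**Theorem 3.4:** Suppose that $m$ or $n$ is even and the method is optimal at step $m$ with respect to $H$. Then $H$ is a multiple of $M$, and $M=B^tf(T)$ for a real polynomial $f$.

**Proof:**

Let $y^*$ be a generic point of the irreducible quadric $(My,y)=0$. By (3.3), $\Phi_{y^*}$ vanishes at no eigenvalue of $T$. As $y\to y^*$ in $\Omega$, some zero $t_1$ of $\Phi^\circ_y$ tends to infinity, and all zeros of $\Phi_y$ stay away from the eigenvalues. For the divisor given by Lemma 3.3 we have $\pi(T)^{-1}\to0$, so $(Hy^*,y^*)=0$ by (3.4). Thus $H$ is a multiple of $M$, and we may take $H=M$.

For an eigenvalue $\theta$ of multiplicity $k$, choose a Jordan chain $u_0=u_\theta,u_1,\ldots,u_{k-1}$ with $(T-\theta I)u_j=u_{j-1}$, and put

$$b_y(s)=\sum_j(By,u_j)s^j,\qquad h_y(s)=\sum_j(My,u_j)s^j .$$

For $y\in\Omega$, define $g_y$ modulo $\psi$ by requiring at each eigenvalue that

$$g_y(\theta+s)\equiv h_y(s)/b_y(s)\pmod{s^k}. \tag{3.5}$$

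Then $(My,v)=(By,g_y(T)v)$ for all $v$. With $\rho=\Phi_y/\pi$, equation (3.4) becomes

$$L(t^mg_y\rho)=(My,y). \tag{3.6}$$

It suffices to show that $g_y$ is independent of $y$, for we can then take $f=g_y$ with $y$ real. The coefficients in (3.5) are rational in $y$ and homogeneous of degree zero, and their only possible pole is the hyperplane $\beta_\theta=0$. They are therefore constant if, for a generic point $y^*$ of that hyperplane, they stay bounded along some sequence $y\to y^*$.

We may assume that $(My^*,y^*)\ne0$ and that $\beta_{\theta'}(y^*)\ne0$ for every other eigenvalue $\theta'$. As $y\to y^*$, the zeros of $\Phi_y$ stay bounded and one of them tends to $\theta$. Choose $\pi$ by Lemma 3.3 to contain that zero, and pass to a subsequence along which $\pi$ and $\rho$ converge. The other eigenvalues contribute bounded terms to (3.6). Hence

$$\text{the residue of }t^mg_y\rho/\psi\text{ at }\theta\text{ is bounded.} \tag{3.7}$$

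Note that $\text{Re}\,\beta_\theta(\bar u_\theta)>0$, whereas $\ell_\theta(\bar u_\theta)=0$ unless $\theta$ is real and simple. So $\beta_\theta$ and $\ell_\theta$ can be proportional only when $\theta$ is real and simple. There are three cases.

*Case 1: $k=1$, and $\beta_\theta$, $\ell_\theta$ are independent.* By (3.3), the residue is a nonzero constant times $(My,u_\theta)\ell_\theta(y)/\pi(\theta)$. Since $\pi(\theta)\to0$ and $\ell_\theta(y^*)\ne0$, we get $(My^*,u_\theta)=0$. Thus $(My,u_\theta)$ is a multiple of $\beta_\theta(y)$, and $g_y(\theta)$ is constant.

*Case 2: $k>1$.* For generic $y^*$, both $\ell_\theta(y^*)$ and $(By^*,u_1)$ are nonzero. Then $(By^*,(tI-T)^{-1}y^*)$ has a pole of order exactly $k-1$ at $\theta$. So $\theta$ is a simple zero of $\Phi_{y^*}$, and $\rho(\theta)$ has a nonzero limit. Also $b_y(s)=(s-\xi)\tilde b_y(s)$, where $0\neq\xi\to0$ and $\tilde b_y(0)$ has a nonzero limit. Dividing $h_y$ by $s-\xi$ gives

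$$g_y(\theta+s)\equiv\text{(bounded terms)}-\frac{h_y(\xi)}{\tilde b_y(s)}\sum_{j<k}\frac{s^j}{\xi^{j+1}}\pmod{s^k}.$$

The residue is therefore $O(1)+h_y(\xi)\xi^{-k}(\gamma+o(1))$ with $\gamma\ne0$. By (3.7), $h_y(\xi)=O(|\xi|^k)$, and all the coefficients in (3.5) are bounded.

*Case 3: $\beta_\theta$ and $\ell_\theta$ are proportional.* Here $k=1$, and by (3.7) it suffices to arrange that $\rho(\theta)$ has a nonzero limit. The hyperplane is a real invariant subspace, and on it $\Phi$ equals $t-\theta$ times the corresponding polynomial for the restricted problem. Apply Lemma 3.2 to that problem. Either $\theta$ is a simple zero of $\Phi_{y^*}$, and we are done, or it is a double zero and $n$ is odd.

In the latter event $m$ is even, and we take $y^*$ and $y$ real. The two zeros that tend to $\theta$ form a real quadratic factor of $\Phi_y$. Complete it to a real divisor $\pi$ of degree $m$, and use Lemma 3.1 in place of Lemma 3.3. □

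**Corollary 3.5:** Under the hypotheses of Theorem 3.4, let $G=t^m(f-1)$. If $y\ne0$ is real and $\Phi_y=\pi\rho$, where $\pi$ and $\rho$ are real and relatively prime and $\pi$ is monic of degree $m$, then

$$L(G\rho)=0 .$$

**Proof:**

For $y\in\Omega$, this follows from (3.6) and $L(t^m\rho)=(My,y)$. A factorization into relatively prime real factors persists under small real perturbations of $y$, so the general case follows by continuity. □

## 4. The Classification

In this section, we show that the list in Theorem 2.1 is complete when $C$ is nonderogatory of even order $n>5m$. We need the following theorem of Khavinson and Neumann [9]: if $r$ is a rational function of degree $d\ge2$, then $r(t)=\bar t$ has at most $5d-5$ solutions.

**Lemma 4.1:** Let $q_1,\ldots,q_N$ be pairwise relatively prime quadratics that span the polynomials of degree at most 2. For $1\le i\le N-2$, the products of $i$ distinct $q_j$ span the polynomials of degree at most $2i$.

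**Proof:**

We use induction on $i$, the case $i=1$ being the hypothesis. If $i\ge2$, then $N\ge4$ and the $q_j$ satisfy a linear relation. Let $q$ and $q'$ occur in it. Removing either one leaves a spanning family. By induction, the span of the products contains $qu$ and $q'u$ for all $u$ of degree at most $2i-2$. These span a space of dimension $2(2i-1)-(2i-3)=2i+1$. □

**Theorem 4.2:** Let $m\ge2$, and let $C$ be nonderogatory of even order $n>5m$. The method is optimal at step $m$ with respect to $H$ if and only if $H$ is a multiple of $M$ and one of the conditions (a), (b), (c) of Theorem 2.1 holds.

**Proof:**

Only necessity remains. By Theorem 3.4, $H$ is a multiple of $M$ and $B^t=Mc(T)$, where $c=1/f$ modulo $\psi$. The matrix $c(T)-I$ is $M$-skew. Since $B=B^t(2f(T)-I)$, condition (a) holds as soon as

$$\deg(G\bmod\psi)<m. \tag{4.1}$$

Assume that (4.1) fails.

*Step 1: Certain quotient problems have a fixed zero.*

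Let $k$ be the even member of $\{m-2,m-1\}$. Let $U$ be any real invariant subspace of dimension $k$, with characteristic polynomial $\psi_U$. Let $T'$ be the $M$-orthogonal compression of $T$ to the $M$-orthogonal complement $U^\perp$. It represents the map induced on the quotient by $U$, so it is nonderogatory, and $u(T')$ is the compression of $u(T)$. Because $(By,v)=(y,c(T)v)_M$, we have

$$\Phi_y=\psi_U\,\Phi'_y\qquad\text{for }y\in U^\perp,$$

where $\Phi'$ is formed from $T'$ and the restriction of the form $B$. We claim that $\Phi'$ has a fixed zero.

If not, then $\Phi'$ is irreducible. For generic real $y\in U^\perp$, its $n-k-1$ zeros $t_i$ are simple and are not zeros of $\psi_U$. Put

$$F_i=L\big(G\,\Phi'_y/(t-t_i)\big).$$

There is a polynomial $F$ such that $F_i=F(y,t_i)$. As algebraic functions of $y$, the $F_i$ are thus the conjugates of one element of an extension of $\mathbb C(y)$ of *odd* degree $n-k-1$.

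Suppose that $m$ is odd. Some $t_i$ is real, and Corollary 3.5 with $\pi=\psi_U(t-t_i)$ gives $F_i=0$. The product of the conjugates vanishes for generic real $y$, so they are all zero. The polynomials $\Phi'_y/(t-t_i)$ span those of degree at most $n-m-1$.

Suppose that $m$ is even. Corollary 3.5 with $\pi=\psi_U(t-t_i)(t-t_j)$ gives $F_i=F_j$ whenever $t_i$ and $t_j$ are both real or are complex conjugates. Group the zeros according to the value of $F_i$. For generic $y$, all groups have the same size, which divides $n-k-1$ and so is odd. Each group is closed under complex conjugation and therefore contains a real zero. All real zeros lie in one group, so there is only one group. The differences of the polynomials $\Phi'_y/(t-t_i)$ span those of degree at most $n-m-1$.

In both cases, $L(Gu)=0$ whenever $\deg u\le n-m-1$. By (3.1) this gives (4.1), a contradiction.

*Step 2: $T$ is $M$-normal.*

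If $\tau$ is the fixed zero of $\Phi'$, then $c(T')(\tau I-T')^{-1}$ is $M$-skew. So is $c(T')-I$, and the two commute. Hence $T'$ is $M$-normal. Each of its eigenvalues satisfies $\text{Re}\,c(\theta)=1$ and $\text{Re}\,[c(\theta)/(\tau-\theta)]=0$. It follows that $\theta$ is not real and

$$c(\theta)=\frac{\theta-\tau}{i\,\text{Im}\,\theta}. \tag{4.2}$$

In particular, any one eigenvalue determines $\tau$.

As $U$ varies, $U^\perp$ runs through all real invariant subspaces of dimension $n-k$ of the $M$-adjoint $T^*$, and $T^*$ is normal on each of them. These subspaces correspond to the real divisors of $\psi$ of degree $n-k$. Since $n$ and $n-k\ge4$ are even, every real divisor of degree at most 4 divides one of them. So any two eigenvectors of $T^*$, and any Jordan chain of length two, lie in the complexification of one such subspace. Therefore $T$ is $M$-normal, its eigenvalues are simple and not real, and (4.2) holds for all of them with the same $\tau$. This gives

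$$G(\theta)=\theta^m\,\frac{\tau-\text{Re}\,\theta}{\theta-\tau}. \tag{4.3}$$

*Step 3: The eigenvalues lie on a line or a circle.*

Factor $\psi=q_1\cdots q_{n/2}$ into real monic quadratics. Let $D=(t-\tau)G$ if $m$ is even and $D=G$ if $m$ is odd. Let $W$ be any set of $\lfloor m/2\rfloor+1$ conjugate pairs of eigenvalues, and let $\psi_W=\prod_{\theta\in W}(t-\theta)$.

Take a factor $q_j$ of $\psi_W$ and a real $y\neq0$ in its invariant plane. By (4.2), $\Phi_y$ is a multiple of $(t-\tau)\psi/q_j$. Apply Corollary 3.5 with $\pi=\psi_W/q_j$ for $m$ even, or $\pi=(t-\tau)\psi_W/q_j$ for $m$ odd. The result is

$$D[W]\equiv L(D\psi/\psi_W)=\sum_{\theta\in W}\frac{D(\theta)}{\psi_W'(\theta)}=0. \tag{4.4}$$

Suppose that the $q_j$ span the polynomials of degree at most 2. By Lemma 4.1 and (3.1), we may then take $D$ to have degree at most $2\lfloor m/2\rfloor$. For $m$ odd this is (4.1). For $m$ even, (4.3) shows that all $n$ eigenvalues solve

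$$\bar t=2\tau-t-2D(t)/t^m .$$

The right side has degree at most $m+1$, and it has degree at least 2 unless $D(t)/t^m$ is constant. Since $n>5m$, the theorem of Khavinson and Neumann forces $D(t)/t^m$ to be constant. But then $\text{Re}\,\theta$ is constant, and the $q_j$ do not span.

Thus the coefficients $1$, $\text{Re}\,\theta$, $|\theta|^2$ satisfy a fixed linear relation. The eigenvalues lie on a line $\text{Re}\,\theta=a$ or on a circle $|\theta-\kappa|=r$ with $\kappa$ real.

*Step 4: Identification of the line or circle.*

In either case, (4.3) expresses $D$ on the spectrum as a rational function. We evaluate $D[W]$ as the coefficient of $1/t$ in $D/\psi_W$ at infinity, less the residues of $D/\psi_W$ at the poles of that rational function.

On the line, $T=aI+K$ with $K$ nonsingular and $M$-skew. If $m$ is even, then (4.2) is condition (c). If $m$ is odd, then $G=(\tau-a)t^m/(t-\tau)$ and $D[W]=-(\tau-a)\tau^m/\psi_W(\tau)$. Hence $\tau=a$ or $\tau=0$, and either gives (4.1).

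On the circle, $2\,\text{Re}\,\theta=\theta+\kappa+r^2/(\theta-\kappa)$, each $q_j(\kappa)=r^2$, and distinct pairs have distinct real parts. If $m$ is even, then

$$2D[W]=(\kappa/r)^m-1,$$

so $|\kappa|=r$.

Now let $m$ be odd, and put $\delta=\tau-\kappa$. If $\delta=0$, then

$$-2D[W]=1-r^{1-m}\big(m\kappa^{m-1}-\kappa^m\psi_W'(\kappa)/\psi_W(\kappa)\big).$$

The last quotient varies with $W$, so (4.4) forces $\kappa=0$. But then $-2D[W]=1$. Hence $\delta\ne0$, and

$$-2\delta\,D[W]=\delta+\frac{\kappa^m}{r^{m-1}}+\frac{\tau^m(\delta^2-r^2)}{\psi_W(\tau)}.$$

Since $\psi_W(\tau)$ varies with $W$, we get $\tau^m(\delta^2-r^2)=0$ and $\kappa^m=-\delta r^{m-1}$. If $\delta^2=r^2$, the second equation gives $\kappa=-\delta$. So $\tau=0$ in any event, and then $|\kappa|=r$.

The circle therefore passes through the origin, and $\tau=0$ if $m$ is odd. The eigenvalues $\lambda=1/\theta$ of $C$ have constant real part, and (4.2) reads

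$$c=\bar\lambda(\tau\lambda-1)/(i\,\text{Im}\,\lambda). \tag{4.5}$$

This is condition (b). □

Case (a) contains methods that, like the one in [4], are optimal without being optimal over the Krylov subspace. I have not seen this family elsewhere.

**Corollary 4.3:** Let $m$ and $C$ be as in Theorem 4.2, and suppose that (a) holds with $\deg\varphi\ge2$. Then there is no inner-product norm in which $x^{(m)}$ is always the best approximation from $x^{(0)}+S_m$.

**Proof:**

By Theorem 3.4, such a norm may be taken to be the $M$-norm. Define $\Phi^M$ as we did $\Phi$, with $M$ in place of $B$. For $y$ and $\pi$ as in Lemma 3.1, we would have $(My,T^j\pi(T)^{-1}y)=0$ for $0\le j<m$. By (3.1) and (3.2), $\pi$ divides $\Phi^M_y$.

Hence the irreducible polynomial $\Phi^\circ$ divides $\Phi^M$, and $(t-\tau)\Phi^M=(t-\tau')\Phi$ for some constants $\tau$ and $\tau'$. Since $\Phi^M_y\equiv f\Phi_y$ modulo $\psi$,

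$$(I-\tau C)(I+\varphi(C))=2(I-\tau'C).$$

The minimal polynomial of $C$ has degree $n>m+1$, so this is an identity between polynomials. It implies $\deg\varphi\le1$. □

## 5. The Galerkin Method

In this section, we return to the case $B=A$. The preconditioned matrix may now be derogatory and of any order.

**Theorem 5.1:** Let $A$ be real with positive definite symmetric part $M$, let $P$ be symmetric positive definite, and let $m\ge2$. Suppose that the minimal polynomial of $P^{-1}A$ has degree $d\ge5m+2$. Then the Galerkin method is optimal at step $m$ with respect to some $H$ if and only if

(i) $A$ is symmetric, or

(ii) $m$ is even and $P$ is a multiple of $M$.

**Proof:**

Sufficiency is classical in case (i) and is the theorem of [4] in case (ii).

For necessity, note that optimality passes to any invariant subspace of $C$, and that $B=C$ in a $P$-orthonormal basis of that subspace. We use such bases throughout. We first take $C$ nonderogatory and show that

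$$C\text{ is symmetric,}\quad\text{or}\quad m\text{ is even and }C-aI\text{ is skew-symmetric for some }a>0. \tag{5.1}$$

*Even order greater than $5m$.* Apply Theorem 4.2. In case (a), $C^t=C\varphi(C)^{-1}$. So $C$ is normal, and its eigenvalues are distinct solutions of $\bar\lambda=\lambda/\varphi(\lambda)$. By [9], $\varphi(\lambda)=1-\gamma\lambda$ for some real $\gamma$. Then $\bar\lambda-\lambda=\gamma|\lambda|^2$, so every eigenvalue is real and $C$ is symmetric.

In cases (b) and (c), $C$ is $M$-normal and (4.5) holds, whence $(Bv,Cv)=\tau(MCv,Cv)$ for all real $v$. Since $B=C$, this says that $\tau M=I$. In particular $\tau\ne0$, so $m$ is even.

*Odd order $d$.* There is a real invariant subspace of dimension $d-1>5m$, and (5.1) holds on every such subspace.

If $C$ is symmetric on one of them, then all its eigenvalues are real, and it is symmetric on all of them. Any two eigenvectors, and any Jordan chain of length two, lie in one of these subspaces. Hence $C$ is symmetric.

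Otherwise $m$ is even, and Theorem 3.4 applies to the whole space. It gives $C=C^t(2f(T)-I)$, so $C$ is normal. There are $d-1$ nonreal eigenvalues with real part $a$ and one real eigenvalue $\lambda_0$. The value of $f$ at $1/\lambda$ is $\text{Re}\,\lambda/\bar\lambda$. This equals $a/(2a-\lambda)$ for the nonreal eigenvalues and 1 for $\lambda_0$.

Choose $m/2$ pairs $a\pm i\mu_j$. Apply Corollary 3.5 with $y$ the eigenvector for $\lambda_0$ and with $\pi$ vanishing at the reciprocals of these pairs. The divided difference of $G$ at the reciprocals of these $m+1$ eigenvalues is zero. So the above values are interpolated there by a polynomial $p(\lambda)$ of degree at most $m$ with $p(0)=1$. With $Q(w)=\prod_j(w+\mu_j^2)$, the conditions at $0$ and $a\pm i\mu_j$ already determine

$$p(\lambda)=1+\frac{\lambda(\lambda-a)}{Q(a^2)}\cdot\frac{Q((\lambda-a)^2)-Q(a^2)}{(\lambda-a)^2-a^2}.$$

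The last factor is a polynomial that is positive for real $\lambda$. Since $p(\lambda_0)=1$ and $\lambda_0\neq0$, we get $\lambda_0=a$. This proves (5.1).

*General $C$.* A generic vector $e$ generates an invariant subspace on which $C$ is nonderogatory with the same minimal polynomial, so (5.1) holds there. That polynomial determines which alternative holds and, in the second, the value of $a$.

In the first alternative, $(Ce,Ce)=(e,C^2e)$ for generic $e$, and hence for all $e$. Thus $\text{tr}\,C^tC=\text{tr}\,C^2$, so $C=C^t$ and $A$ is symmetric. In the second, $(Ce,e)=a(e,e)$ for all $e$, which in the original basis says that $M=aP$. □

Faber and Manteuffel [5, 6] determined when methods of the form (1.1) can be computed by short recurrences. Theorem 5.1 starts from optimality instead. Under its hypotheses, optimality at one step forces the Galerkin method to have a three-term recurrence at every step. In particular, for nonsymmetric $A$, replacing $M$ by a symmetric positive definite approximation that is not a multiple of $M$ destroys the property found in [4]. Neither full orthogonalization nor another choice of fixed inner-product norm or subspace restores it.

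Weaker forms of optimality are more common. Barth and Manteuffel [1] allow the norm to depend on the initial residual. Chen and Meurant [2] show that the smallest Galerkin residual among the first $m$ steps is within a factor $\sqrt{m+1}$ of the minimal residual, and Higgins, Reed, and Szyld [8] prove the corresponding sharp bound for Widlund's method.

Some lower bound on $d$ is needed, since $x^{(m)}=x$ when $d\le m$, but we do not claim that $5m+2$ is the least possible. For odd $n$, Theorem 4.2 describes a general method only on invariant subspaces of even dimension greater than $5m$. Affine subspaces that do not contain $x^{(0)}$, such as those used in [4] for the odd iterates, are not classified here.
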